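# LEAST SQUARES SERIES REGRESSION WITH LONG-RANGE DEPENDENT ERRORS AND A DEPENDENT DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mean-square prediction error, at the design points, of the least squares estimator on the span of $N$ arbitrary functions. The errors are independent of the design, and their covariance matrix is dominated by that of a convex nonincreasing covariance sequence. The design may be dependent, and nothing is assumed about the normal equations matrix. The variance term of the bound is sharp, up to a constant factor, in the worst case over designs and function systems. For error covariances $Cj^{-\gamma}$, $0<\gamma<1$, it is $O(N/n+n^{-\gamma})$ whenever the conditional densities of the design points given the past lie between two positive constants. For stationary designs with $\beta$-mixing coefficients $O(q^{-a})$ it is $O((N/n)^{\theta}+n^{-\gamma})$, where $\theta=(a+\gamma)/(a+1)$. For Gaussian errors and a suitable Markov design and orthonormal system, the resulting rate is minimax.

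*Mathematics Subject Classification*: 62G08, 62G20, 62M10.

*Key words and phrases*: series regression, least squares method, long memory, dependent design, minimax rate.

## 1. Introduction

Let $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, where the $X_i$ are random points of a Borel set $A\subset\mathbb R^d$. The error vector $\eta$ has mean zero and covariance matrix $\Gamma$, and is independent of the design. For measurable functions $e_1,e_2,\dots$ put $e^N=(e_1,\dots,e_N)^T$ and $V_N=\operatorname{span}\{e_1,\dots,e_N\}$. Let $\hat f_N$ be any least squares estimator in $V_N$, with square prediction error

$$d_{nN}=\frac1n\sum_{i=1}^n(f(X_i)-\hat f_N(X_i))^2 .$$

Denote by $\Pi$ the orthogonal projection of $\mathbb R^n$ onto $\{(g(X_i))_{i\le n}:g\in V_N\}$. The fitted values are $\Pi Y$, even if the normal equations are singular. Hence

$$Ed_{nN}\le \mathcal E_N(f)+W_{nN},\qquad \mathcal E_N(f)=\inf_{g\in V_N}\frac1n\sum_{i=1}^nE(f-g)^2(X_i),\qquad W_{nN}=\frac1nE\operatorname{tr}(\Pi\Gamma),\tag{1}$$

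with equality for $f\in V_N$. Our subject is the variance term $W_{nN}$.

Except in Theorem 2.2, we assume that

$$\Gamma\preceq\Gamma_r=(r(|i-j|))_{i,j\le n}\quad\text{for a nonnegative, nonincreasing, convex sequence } r,\tag{2}$$

where $\preceq$ is the positive semidefinite order. We write $v(q)=q^{-1}\sum_{k=0}^{q-1}r(k)$. The basic example is that of stationary errors with

$$E\eta_1^2=\sigma^2,\qquad E\eta_1\eta_{1+j}=Cj^{-\gamma},\quad j\ge1,\quad 0<\gamma<1.\tag{3}$$

Here necessarily $C\ge0$, and (2) holds with $r(0)=\max(\sigma^2,2C)$ and $r(j)=Cj^{-\gamma}$. Then $v(q)=O(q^{-\gamma})$.

To describe the design, fix a probability measure $\mu$ on $A$ and constants $0<c\le1\le D$. For a probability measure $Q$ define

$$\Delta(Q)=(Q-D\mu)^+(A)+(c\mu-Q)^+(A),$$

and let

$$\delta(q)=\frac1n\sum_{i=1}^nE\,\Delta\big(\mathcal L(X_i\mid X_j,\ j\le i-q)\big).$$

Always $\delta\le2$. By Jensen's inequality, conditioning on fewer variables can only decrease $E\Delta$. Two cases are of particular interest.

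* If the conditional densities with respect to $\mu$ of the $X_i$ given the past lie in $[c,D]$, then $\delta\equiv0$. This includes every i.i.d. design, with $\mu$ its law and $c=D=1$.
* If the design is stationary with marginal $\mu$ and $\beta$-mixing coefficients $\beta(q)$, then $\delta(q)\le2\beta(q)$.

Popiński [15] considered errors (3) and an i.i.d. design with density bounded away from zero. Assuming $N\sup_x|e^N(x)|^2/n\to0$ and an approximation error $O(N^{-\alpha})$, he proved that $d_{nN}=O_p(N/n^\gamma+N^{-2\alpha})$. He also bounded the expected error of a truncated estimator. The best rate these results give is $n^{-2\alpha\gamma/(2\alpha+1)}$.

For i.i.d. designs and the usual smoothness classes, the optimal rate is known to be $n^{-2\alpha/(2\alpha+1)}+n^{-\gamma}$. It was attained with other estimators by Efromovich [8] and Yang [17]; see also [11]. For an equispaced design the optimal rate is $n^{-2\alpha\gamma/(2\alpha+\gamma)}$ [9], [16]. Kernel estimators with dependent predictors are studied in [10], [13].

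The closest work is that of Caron Parte, Dedecker and Michel [4], on Gaussian errors and piecewise polynomials on an interval. They obtain a variance term $(N/n)^\gamma$ for every design. For regressograms they obtain $N/n+n^{-\gamma}$, provided the design is stationary and satisfies a summability condition on correlations of indicators of intervals [4, Proposition 4.1].

In Section 2 we prove, under (2) and for every design and every system $(e_k)$, that

$$W_{nN}\le K\frac Dc\Big[v(n)+\min_{1\le q\le n}\Big(\frac{Nq}n+\delta(q)\Big)v(q)\Big]$$

with an absolute constant $K$. In the model of [15] this replaces $N/n^\gamma$ by $N/n+n^{-\gamma}$. The bound holds in expectation, without truncation and without the conditions on the density and on $\sup|e^N|$. It also extends this order to designs that need be neither stationary nor mixing, and gives the exponents between the fixed and the i.i.d. design. In Section 3 we show that the bound cannot be improved in general, and that these intermediate exponents are minimax for a suitable design and system.

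## 2. Upper bounds for the mean-square prediction error

In this section $K$ denotes absolute constants, $|\cdot|$ is the euclidean norm or the cardinality, and $1_B$ is the indicator vector of an index set $B$. For a positive definite $N\times N$ matrix $H$ put

$$h(H,z)=z^T(H+zz^T)^{-1}z=\frac{z^TH^{-1}z}{1+z^TH^{-1}z}.$$

Three lemmas are needed. The first applies to leverages the leave-one-out martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

**LEMMA 2.1.** *Let $z,z_1,\dots,z_M$ be i.i.d. vectors in $\mathbb R^N$ and let $\varepsilon>0$. Put $H_t=\varepsilon I_N+\sum_{j\le t}z_jz_j^T$ and $\ell_t=E[h(H_t,z)\mid z_1,\dots,z_t]$. Then $E\exp(M\ell_M/8)\le e^N$.*

*Proof.* Let $y_t=h(H_{t-1},z_t)=z_t^TH_t^{-1}z_t\in[0,1]$ and $T=\sum_{M/2<t\le M}y_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$E[e^{-y_t}\mid z_1,\dots,z_{t-1}]\le e^{-\ell_{t-1}/2}.$$

As $\ell_t$ is nonincreasing, it follows that $E\exp(M\ell_M/4-T)\le1$.

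The $\sigma$-fields $\mathcal H_t=\sigma(H_t,z_{t+1},\dots,z_M)$ decrease with $t$, and $y_{t+1},\dots,y_M$ are $\mathcal H_t$-measurable. By symmetry,

$$E[y_t\mid\mathcal H_t]=t^{-1}\operatorname{tr}(I_N-\varepsilon H_t^{-1})\le N/t.$$

Using $e^y\le1+2y$ on $[0,1]$ and conditioning successively, we get $Ee^T\le\exp(2N\sum_{M/2<t\le M}1/t)\le e^{2N}$. The Cauchy–Schwarz inequality completes the proof. ∎

The second lemma is the main step. Its proof combines Nummelin's splitting [14], Gaussian perturbation with the entropy inequality as in [2], and random thinning in the manner of Clarkson and Shor [6].

**LEMMA 2.2.** *Let $X_1,\dots,X_m$ be any design and $\Pi$ the corresponding projection in $\mathbb R^m$. Put $Q_i=\mathcal L(X_i\mid X_1,\dots,X_{i-1})$ and $\Delta_i=\Delta(Q_i)$. If $\mathcal B$ is a partition of $\{1,\dots,m\}$ into sets of at most $L$ elements, then*

$$E\sum_{B\in\mathcal B}|\Pi1_B|^2\le K\frac Dc\Big(N+L+\sum_{i=1}^mE\Delta_i\Big).$$

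*Proof.* We may assume $m\ge2$. Let $\zeta=\sum_B\pm1_B$, with independent symmetric signs that are independent of the design. The left-hand side equals $E|\Pi\zeta|^2$.

Let $I$ be the set of odd indices or the set of even indices, and let $J$ be its complement, so that $|I|\le2|J|$. It suffices to bound $E|\Pi\zeta_I|^2$, where $\zeta_I$ is $\zeta$ with the coordinates in $J$ set to zero. Write $g_u=\langle u,e^N\rangle$ and

$$\Phi=\sup_{u\in\mathbb R^N}\Big\{\sum_{i\in I}\big(2\zeta_ig_u(X_i)-g_u(X_i)^2\big)-\sum_{j\in J}g_u(X_j)^2-\varepsilon|u|^2\Big\}\in[0,m].$$

As $\varepsilon\downarrow0$, $\Phi$ increases to $|\Pi\zeta_I|^2$. We therefore bound $E\Phi$ uniformly in $\varepsilon>0$.

*Step 1: splitting.* Let $\varrho_i$ be the $\mu$-density of the absolutely continuous part of $Q_i$. Take $X_i^*$ with law $\mu$, variables $U_i,U_i'$ uniform on $[0,1]$, and fair coins $\xi_i\in\{0,1\}$. All of these are independent of each other and of $\zeta$.

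Realize the design recursively. Put $X_i=X_i^*$ if $U_i\le\min(c,\varrho_i(X_i^*))$. Otherwise use $U_i'$ to draw $X_i$ from the normalization of $Q_i-\min(c,\varrho_i)\mu$. Define

$$S=\{j\in J:U_j\le c,\ \xi_j=1\},\qquad R=\{j\in J:\varrho_j(X_j^*)<U_j\le c\},$$

$$H=\varepsilon I_N+\sum_{j\in S}e^N(X_j^*)e^N(X_j^*)^T,\qquad h(x)=h(H,e^N(x)),\qquad \bar h=\int h\,d\mu .$$

Then $E|R|\le\sum_{j\in J}E\Delta_j$, and $X_j=X_j^*$ for $j\in S\setminus R$. Apply Lemma 2.1 to $z_j=1_{\{j\in S\}}e^N(X_j^*)$, $j\in J$. Here $M=|J|$ and $\ell_M=c\bar h/2$, so

$$E\exp(c|I|\bar h/32)\le e^N.\tag{4}$$

Let $\mathcal G$ be generated by $\zeta$ and by $(X_j^*,U_j,U_j',\xi_j)$, $j\in J$. The matrix $H$ is $\mathcal G$-measurable. For $i\in I$, the law of $X_i$ given $\mathcal G$ and all variables with index less than $i$ is still $Q_i$.

*Step 2: perturbation.* Let $\bar t=\max(-1,\min(t,1))$ and $\psi_i(t)=2\zeta_i\bar t-\bar t^{\,2}$. Then

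$$2\zeta_it-t^2\le\psi_i(t),\qquad -3\le\psi_i\le1,\qquad \psi_i(t)^2\le9\bar t^{\,2},$$

and $\psi_i(t)+t^2$ is convex. Consequently, $\psi_i(t)\le E\psi_i(t+\nu)+\min(E\nu^2,4)$ for every centred random variable $\nu$.

Put $\lambda=1/36$, and let $E_Z$ denote integration over $Z\sim\mathcal N(0,18H^{-1})$. Set

$$b(x)=\lambda\min\big(18\,e^N(x)^TH^{-1}e^N(x),\,4\big),\qquad F(u)=\sum_{i\in I}\big[\lambda\psi_i(g_u(X_i))+b(X_i)\big].$$

The Kullback–Leibler divergence of the law of $u+Z$ from that of $Z$ is $\lambda u^THu$. The entropy inequality thus gives, for every $u$,

$$\lambda\sum_{i\in I}\psi_i(g_u(X_i))\le E_ZF(u+Z)\le\lambda u^THu+\Psi,\qquad \Psi=\log E_Ze^{F(Z)}.$$

If $S\cap R=\emptyset$, then $u^THu\le\varepsilon|u|^2+\sum_{j\in J}g_u(X_j)^2$. Hence

$$\lambda\Phi\le\Psi\quad\text{on }\{S\cap R=\emptyset\}.\tag{5}$$

*Step 3: an exponential moment.* We have $0\le b\le1/9$. Moreover $b\le22\lambda h$, because $\min(18s,4)\le22s/(1+s)$ for $s\ge0$. So $b+2b^2\le h$. Fix $u$. Since $e^y\le1+y+y^2$ for $y\le1$, and $18\lambda^2=\lambda/2$,

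$$\exp\big(\lambda\psi_i(g_u)+b\big)\le1+\phi_i,\qquad \phi_i=\lambda\big(2\zeta_i\bar g_u-\bar g_u^{\,2}/2\big)+h,\qquad|\phi_i|\le2 .$$

By the last remark of Step 1 and successive conditioning,

$$E\Big[\exp\Big(F(u)-\sum_{i\in I}\int\phi_i\,dQ_i\Big)\,\Big|\,\mathcal G\Big]\le1.$$

Let $p_i=\max(c,\min(\varrho_i,D))$ and $G=\sum_{i\in I}\zeta_ip_i$. The signed measure $Q_i-p_i\mu$ has total variation $\Delta_i$. Therefore

$$\sum_{i\in I}\int\phi_i\,dQ_i\le2\sum_{i\in I}\Delta_i+D|I|\bar h+\lambda\int\Big(2G\bar g_u-\frac{c|I|}2\bar g_u^{\,2}\Big)d\mu\le D|I|\bar h+\Lambda,$$

where

$$\Lambda=2\sum_{i\in I}\Delta_i+\frac{2\lambda}{c|I|}\int G^2d\mu .$$

The last bound does not involve $u$. Integrating over $u$ with respect to the $\mathcal G$-measurable law of $Z$, we obtain

$$E\exp(\Psi-D|I|\bar h-\Lambda)\le1.\tag{6}$$

*Step 4: thinning.* Put $\tau=c/(32D+c)$, so that $\tau D=(1-\tau)c/32$. Hölder's inequality applied to (6) and (4) yields $Ee^{\tau(\Psi-\Lambda)}\le e^N$.

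None of $\Phi,\Lambda,R$ depends on the coins. Given all the other variables, the event in (5) has probability $2^{-|R|}$. It follows that

$$E\big[2^{-|R|}e^{\tau(\lambda\Phi-\Lambda)}\big]\le e^N,$$

and Jensen's inequality gives $\lambda E\Phi\le E\Lambda+(N+E|R|)/\tau$.

Finally, the signs are independent of the $p_i$, and $\int p_i\,d\mu\le2$. Thus

$$E\int G^2d\mu=\sum_BE\int\Big(\sum_{i\in B\cap I}p_i\Big)^2d\mu\le2DL|I|.$$

Since $1/\tau\le33D/c$, the lemma follows. ∎

The third lemma is Pólya's representation of a convex covariance. We use the convention $k/\infty=0$.

**LEMMA 2.3.** *Let $w_l=l\,(r(l-1)-2r(l)+r(l+1))\ge0$ for $l\ge1$, and $w_\infty=\lim_k r(k)$. Then*

$$r(k)=\sum_{1\le l\le\infty}w_l(1-k/l)_+,\qquad \sum_{1\le l\le\infty}w_l\min(1,l/q)\le2v(q).$$

*Proof.* Summing $r(j)-r(j+1)=\sum_{j<l<\infty}w_l/l$ over $j\ge k$ gives the identity. The inequality follows from it, because $q^{-1}\sum_{k<q}(1-k/l)_+\ge\frac12\min(1,l/q)$. ∎

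We can now prove the main result.

**THEOREM 2.1.** *Assume (2), with errors independent of the design. For every design, all measurable $e_1,\dots,e_N$, every choice of $\mu,c,D$ and every integer $1\le q\le n$,*

$$W_{nN}\le K\frac Dc\Big[v(n)+\Big(\frac{Nq}n+\delta(q)\Big)v(q)\Big].\tag{7}$$

*Consequently, $Ed_{nN}$ is at most $\mathcal E_N(f)$ plus the right-hand side of (7).*

*Proof.* Let $\mathcal B$ be a partition of $\{1,\dots,n\}$ into intervals of length at most $l\le\infty$, and put $T=E\sum_B|\Pi1_B|^2$. If $l\le q$, then $T\le Nl$, since $\sum_B1_B1_B^T\preceq lI_n$ and $\operatorname{tr}\Pi\le N$.

Suppose $l>q$, and put $l'=\min(l,n)\ge q$. Split the indices into the residue classes $C_1,\dots,C_q$ modulo $q$. Let $\Pi_k$ be the projection built from the points $X_i$, $i\in C_k$. The range of $\Pi$ lies in the orthogonal sum of the ranges of the $\Pi_k$, so

$$|\Pi1_B|^2\le\sum_k|\Pi_k1_{B\cap C_k}|^2.$$

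Also $|B\cap C_k|\le2l'/q$, and the predecessors of $i$ in its class are at most $i-q$. Applying Lemma 2.2 to each class, we get $T\le K(D/c)(Nq+l'+n\delta(q))$. In both cases, therefore,

$$\frac Tn\le K\frac Dc\Big[\Big(\frac{Nq}n+\delta(q)\Big)\min(1,l/q)+\min(1,l/n)\Big].\tag{8}$$

The matrix $((1-|i-j|/l)_+)_{i,j\le n}$ is an average of matrices $\sum_B1_B1_B^T$ of the above kind. For finite $l$, average over the $l$ partitions of $\mathbb Z$ into intervals of length $l$, restricted to $\{1,\dots,n\}$. For $l=\infty$, take a single block. Now multiply (8) by $w_l$, sum over $l$, and use Lemma 2.3 and $\operatorname{tr}(\Pi\Gamma)\le\operatorname{tr}(\Pi\Gamma_r)$. ∎

For the i.i.d. design of [15] the variance term can be found exactly, and (2) is not needed. The computation is the familiar one from the theory of permutation tests; compare [12] for rotation invariant designs.

**THEOREM 2.2.** *Let the design be exchangeable, let $n\ge2$, and let $\Gamma$ be arbitrary. Put $\sigma^2=n^{-1}\operatorname{tr}\Gamma$, $v_n=E(n^{-1}\sum_i\eta_i)^2$ and $\pi=n^{-1}E|\Pi\mathbf 1|^2$. Then*

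$$W_{nN}=\pi v_n+\frac{E\operatorname{rank}\Pi-\pi}{n-1}(\sigma^2-v_n)\le v_n+\frac{\sigma^2N}{n-1}.$$

*If $V_N$ contains the constants, then $\pi=1$.*

*Proof.* The matrix $E\Pi$ commutes with all permutation matrices. Hence $E\Pi=\pi\Pi_0+\pi'(I_n-\Pi_0)$, where $\Pi_0=\mathbf 1\mathbf 1^T/n$. Taking traces gives $\pi+(n-1)\pi'=E\operatorname{rank}\Pi$. It remains to note that $\operatorname{tr}(\Pi_0\Gamma)=nv_n$, $0\le\pi\le1$ and $v_n\le\sigma^2$. ∎

Theorem 2.1 yields the following convergence rates.

**COROLLARY 2.1.** *Assume (2) with $v(q)=O(q^{-\gamma})$, $0<\gamma<1$, which covers (3). Let $\mathcal E_N(f)=O(N^{-2\alpha})$ with $\alpha>0$, and let $N\le n$. Suppose that $c,D$ and the constants in the hypotheses do not depend on $n$.*

*(a) If $\delta(q_0)=0$ for some fixed $q_0$, then $W_{nN}=O(N/n+n^{-\gamma})$. For $N\asymp n^{1/(2\alpha+1)}$,*

$$Ed_{nN}=O(n^{-2\alpha/(2\alpha+1)}+n^{-\gamma}).$$

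*(b) If $\delta(q)=O(q^{-a})$ with $a\ge0$, and $\theta=(a+\gamma)/(a+1)$, then $W_{nN}=O((N/n)^\theta+n^{-\gamma})$. For $N\asymp n^{\theta/(2\alpha+\theta)}$,*

$$Ed_{nN}=O(n^{-2\alpha\theta/(2\alpha+\theta)}+n^{-\gamma}).$$

*(c) If $\delta(q)\le L\exp(-q^b/L)$ with $b,L>0$, then*

$$W_{nN}=O\big((N/n)\log^{(1-\gamma)/b}(en/N)+n^{-\gamma}\big).$$

*Proof.* In (7) take, respectively, $q=q_0$, $q=\lceil(n/N)^{1/(a+1)}\rceil$ and $q=\lceil(L\log(en/N))^{1/b}\rceil$. Replace $q$ by $n$ if it exceeds $n$. Then use (1). ∎

Part (b) with $a=0$ applies to every design. Even this rate, $n^{-2\alpha\gamma/(2\alpha+\gamma)}$, is faster than the one in [15].

## 3. Optimality of the bounds

In this section $A=[0,1]$, $\mu$ is the Lebesgue measure and $c=D=1$. We first show that (7) has the right order for every covariance and every profile of design dependence.

**THEOREM 3.1.** *Let $\Gamma=\Gamma_r$ and $2\le N\le n$, and let $\delta_0:\{1,\dots,n\}\to[0,2]$ be nonincreasing. There exist a design with uniform marginals and $\delta\le\delta_0$, and orthonormal functions $e_1,\dots,e_N$, such that*

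$$W_{nN}\ge\frac1K\Big[v(n)+\min_{1\le q\le n}\Big(\frac{Nq}n+\delta_0(q)\Big)v(q)\Big],$$

*where $K$ is an absolute constant.*

*Proof.* Let $q$ be the largest integer in $[1,n/N]$ with $\delta_0(q)\ge Nq/n$, or $q=1$ if there is none. Then $q+1\le n$ and $\delta_0(q+1)\le2N(q+1)/n$. So the minimum is at most $6Nqv(q)/n$.

Put $b=Nq/(4n)$. Cut the indices into consecutive blocks of length $q$, the last possibly shorter, and generate the blocks independently. With probability $b$, all design points of a block equal one uniform point of $[0,b]$. Otherwise they are i.i.d. uniform on $(b,1]$. The marginals are uniform, and $\delta(k)=0$ for $k\ge q$. For $k<q$ we have $\delta(k)\le4b\le\delta_0(k)$.

Let the $e_k$ be the normalized indicators of $(b,1]$ and of $N-1$ equal cells of $[0,b]$. A block falls in a given cell with probability $p\in[q/(4n),q/(2n)]$. The cell thus receives exactly one block, of full length, with probability at least

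$$\lfloor n/q\rfloor\,p\,(1-pn/q)\ge1/16.$$

If that block is $B$, the cell contributes to $\operatorname{tr}(\Pi\Gamma)$ the amount

$$q^{-1}1_B^T\Gamma1_B\ge q^{-1}\sum_{k<q}(q-k)r(k)\ge qv(q)/2,$$

by Chebyshev's sum inequality. Hence $W_{nN}\ge Nqv(q)/(64n)$. Since $V_N$ contains the constants, the same inequality gives $W_{nN}\ge n^{-2}\mathbf 1^T\Gamma\mathbf 1\ge v(n)/2$. ∎

For a lower bound over all estimators we use a Markov chain of the type introduced by Doukhan, Massart and Rio [7]. We include a proof of their mixing estimate in the form needed here.

**LEMMA 3.1.** *Let $s:[0,1]\to(0,1]$ be measurable and $\bar s=\int s$. Consider the chain that stays at $x$ with probability $1-s(x)$, and otherwise jumps to a new point with density $s/\bar s$. The uniform law is invariant, and the stationary chain satisfies $\beta(t)\le2\int_0^1e^{-ts(x)/2}dx$.*

*Proof.* The transition operator $Tg=(1-s)g+s\langle s,g\rangle/\bar s$ is self-adjoint and nonnegative definite on $L^2[0,1]$, and $T1=1$. This gives the invariance. The probability of a jump $k\ge1$ steps after a given jump is $u_k=\langle s,T^{k-1}s\rangle/\bar s\ge\bar s$. Put $u_0=1$.

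Decomposing according to the first and the last jump, we see that $\mathcal L(X_t\mid X_0=x)$ dominates the measure with density

$$\sum_{1\le i\le j\le t}(1-s(x))^{i-1}s(x)\,u_{j-i}\,\frac{s(y)}{\bar s}(1-s(y))^{t-j}\ge P(G_x+G'_y\le t+1).$$

Here $G_x,G'_y$ are independent geometric variables on $\{1,2,\dots\}$ with parameters $s(x),s(y)$. For a stationary Markov chain, $\beta(t)$ is the mean total variation distance between this conditional law and the marginal. Therefore

$$\beta(t)\le\iint P(G_x+G'_y>t+1)\,dx\,dy\le2\int(1-s)^{\lfloor(t+1)/2\rfloor}\le2\int e^{-ts/2}.\qquad∎$$

Below, $f_N$ is the orthogonal projection of $f$ onto $V_N$ in $L^2[0,1]$, and $\|\cdot\|$ is the norm of that space.

**THEOREM 3.2.** *Let $\alpha,a>0$, and let the errors be Gaussian and satisfy (3) with $\sigma^2\ge2C>0$. Put $\theta=(a+\gamma)/(a+1)$. There exist a stationary Markov design with uniform marginal and $\beta(q)=O(q^{-a})$, and a complete orthonormal system in $L^2[0,1]$, both independent of $n$, with the following property. For*

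$$\mathcal F=\{f:\ \|f\|_\infty\le1,\ \|f-f_N\|\le N^{-\alpha}\text{ for all }N\ge1\}$$

*we have*

$$\inf_{\hat f}\sup_{f\in\mathcal F}E\,\frac1n\sum_{i=1}^n(f(X_i)-\hat f(X_i))^2\asymp n^{-2\alpha\theta/(2\alpha+\theta)}+n^{-\gamma},$$

*where the infimum is over all estimators. The least squares estimator with $N\asymp n^{\theta/(2\alpha+\theta)}$ attains this order.*

*Proof.* Constants may now depend on $\alpha,a,\gamma,\sigma,C$. Put $\kappa=2\alpha/(a+\gamma)$. Partition $[0,1)$ into intervals $A_k$, $k\ge1$, with lengths $p_k$ proportional to $k^{-1-\kappa a}$. Take the chain of Lemma 3.1 with $s=s_k=k^{-\kappa}$ on $A_k$. Then

$$\beta(t)\le2\sum_kp_k\exp(-tk^{-\kappa}/2)=O(t^{-a}).$$

Let $\chi_k$ equal $1$ on the left half of $A_k$, $-1$ on the right half, and $0$ elsewhere. Set $e_1=1$ and $e_{2k}=p_k^{-1/2}\chi_k$, and let $e_3,e_5,\dots$ complete these to an orthonormal basis. The upper bound follows from Corollary 2.1(b).

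For the lower bound, write $\|u\|_*^2=u^T\Gamma^{-1}u$. By Lemma 2.3, the spectral density of the errors is a mixture of Fejér kernels with weights $w_l\asymp l^{-1-\gamma}$. The $l$th kernel is at least a constant times $l$ for $l|\omega|\le\pi$. So the spectral density is at least $|\omega|^{\gamma-1}/K$ on $[-\pi,\pi]$.

Parseval's identity and the Cauchy–Schwarz inequality give

$$\|u\|_*^2=\sup_{y\ne0}\frac{\langle y,u\rangle^2}{y^T\Gamma y}\le K\int_{-\pi}^\pi\Big|\sum_ju_je^{ij\omega}\Big|^2|\omega|^{1-\gamma}d\omega .$$

If $u=1_B$ for an interval $B$, the modulus of the sum is at most $\min(|B|,\pi/|\omega|)$. Hence

$$\|1_B\|_*^2\le K|B|^\gamma.\tag{9}$$

We use Assouad's argument. Let $f=t\sum_k\pm\chi_k$ be a finite sum with independent symmetric signs. Put $u_k=(\chi_k(X_i))_{i\le n}$ and $n_k=|u_k|^2$. If the inner product of the fitted vector with $u_k$ does not have the $k$th sign, the squared errors on the support of $u_k$ add up to at least $t^2n_k$. Given the design and the other signs, this happens with probability at least $\bar\Phi(t\|u_k\|_*)$, where $\bar\Phi$ is the standard normal tail. The Bayes risk is therefore at least

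$$\frac{t^2}n\sum_kE\big[n_k\bar\Phi(t\|u_k\|_*)\big].\tag{10}$$

The same argument applies to the two constant functions $\pm n^{-\gamma/2}\in\mathcal F$. By (9), it gives the lower bound $n^{-\gamma}/K$.

Now take $M=\lceil n^{\theta/(2\alpha+\theta)}\rceil$, $q=M^\kappa$ and $t=t_0q^{-\gamma/2}$, and let $k$ range over $M<k\le2M$. Since $1+\kappa(1+a)=(2\alpha+\theta)/\theta$, we have $np_k\asymp q\asymp1/s_k$. Moreover $f\in V_{4M}$ and

$$\|f\|^2=t^2\sum_kp_k\asymp t_0^2M^{-2\alpha}.$$

So $f\in\mathcal F$ for a sufficiently small constant $t_0$.

Conditioning on the last jump gives $P(X_j\in A_k\mid X_0\in A_k)\le(1-s_k)^j+p_k/\bar s$. Therefore

$$En_k=np_k,\qquad En_k^2\le2np_k(1/s_k+np_k/\bar s)\le Kq^2.$$

Let $J_k$ be the number of maximal jump-free time intervals spent in $A_k$. Then $EJ_k\le p_k+ns_kp_k\le K$. By the Paley–Zygmund and Markov inequalities there is a constant $K_1$ such that, with probability at least $1/K_1$,

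$$np_k/2\le n_k\le K_1q\quad\text{and}\quad J_k\le K_1.$$

On this event $u_k$ is a signed sum of at most $K_1$ indicators of intervals, each of length at most $K_1q$. By (9), $t\|u_k\|_*\le K$. Thus (10) is at least a constant times $t^2\sum_kp_k\asymp M^{-2\alpha}$, which is the remaining term. ∎

## 4. Conclusions

Corollary 2.1(a) requires no mixing. For example, let $X_i=Z_i+U_i \pmod 1$, where $(Z_i)$ is any process and the $U_i$ are i.i.d. with density between $c$ and $D$ on $[0,1]$, independent of $(Z_i)$. Then $\delta\equiv0$, and the rate for an i.i.d. design holds for every system. A one-sided bound on conditional densities is used by Chen, Qian, Rakhlin and Zhivotovskiy [5] to obtain scale-invariant inequalities for martingale noise. Long-range dependent errors are not of that type.

Gaussian designs with long memory cost at most a logarithmic factor. Let $X_i=\sum_{j\ge0}b_j\xi_{i-j}$, with i.i.d. standard normal $\xi_j$ and $\sum b_j^2=1$. Suppose that $\tau^2=\sum_{j\ge q}b_j^2=O(q^{-\gamma'})$ for some $\gamma'>0$. Take $\mu=\mathcal N(0,1)$, $c=1/2$ and $D=2$. Given the $\xi_j$ with $j\le i-q$, the law of $X_i$ is $\mathcal N(m,1-\tau^2)$, where $m\sim\mathcal N(0,\tau^2)$. For small $\tau$, its $\mu$-density at $x$ lies in $[1/2,2]$ whenever $|m|\le\sqrt\tau/2$ and $|x|\le1/(2\sqrt\tau)$. Hence $\delta(q)\le8e^{-1/(8\tau)}$ for large $q$, and Corollary 2.1(c) applies with $b=\gamma'/2$.

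Condition (2) is not tied to the exact form (3). The spectral estimate in the proof of Theorem 3.2 shows that it holds, with $v(q)=O(q^{-\gamma})$, for all stationary errors with spectral density $O(|\omega|^{\gamma-1})$ on $[-\pi,\pi]$. This includes fractional Gaussian noise with Hurst index $1-\gamma/2$.

The optimality proved in Section 3 is in the worst case over systems and designs, and particular systems can do better. In particular, the regressogram bound of [4, Proposition 4.1] rests on a different dependence condition and is not contained in Theorem 2.1.

Finally, we have treated only a nonrandom $N$ and the error at the design points. For Gaussian errors with known covariance, Caron, Dedecker and Michel [3] give a data-driven choice of the model, with a penalty whose main term is $n^{-1}\operatorname{tr}(\Pi\Gamma)$. Theorem 2.1 bounds the expectation of that term for an arbitrary system.
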